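# Optimal Supermajority Sentiment Detection on Arbitrary Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest achievable error in detecting the supermajority sentiment of an Ising social network from noisy measurements. Tong and Negi showed that a detector which ignores the network is accurate exactly when the vote margin is much larger than $\sqrt n$. We analyze the optimal detector on every graph, at every connection strength, external influence and noise level. We show that $n$ is replaced by effective sizes of the form $\sum_i e^{-sd_i}$, where the $d_i$ are the degrees. If a positive fraction of the members have bounded degree, the $\sqrt n$ condition is necessary for all detectors. If that fraction vanishes, the optimal detector resolves margins of smaller order than $\sqrt n$, and it obeys an exponential error bound with a sharp constant.

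## I. Introduction

A pollster who reads opinions off an online social network sees each of them through noise, but often knows who is connected to whom. Since connected members tend to agree, the graph should help in deciding whether a proposal has enough support. We ask how much it can help.

We use the Ising Markov random field model of sentiments. Its behavior depends strongly on the graph: members may be nearly independent, may follow a few hubs, or may split into opposed communities. We therefore seek bounds that assume neither a decay of correlations nor a particular geometry.

Tong and Negi studied majority detection in [1], and supermajority detection with an external influence in [2]. They analyzed the *naive* detector, which thresholds the sum of the measurements. Their main theorem [2, Theorem 3] relates its error to the vote margin $\Delta$. The error vanishes if $|\Delta|/\sqrt n\to\infty$ in probability. It stays positive if $|\Delta|=O(\sqrt n)$ with positive probability. It is exponentially small if $|\Delta|\le bn$ is exponentially unlikely. The maximum a posteriori (MAP) detector was set aside there as too hard to analyze, although [1] remarks, without proof, that the phase transition it finds is not caused by the choice of detector. We know of no later analysis of the MAP error on general graphs.

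The closest other work concerns the recovery of individual labels when the edges are also measured [3], [4]. In that model, Foster, Reichman and Sridharan [4] bound the Hamming error above and below by sums that are exponentially small in the degrees. A Hamming error of order $N$, however, only guarantees that margins larger than $N$ are resolved. We need to resolve margins of order $\sqrt N$, so we must show that the individual errors cancel.

We address three questions:

- When the naive detector fails, must every detector fail?
- Which networks allow margins below $\sqrt n$ to be resolved?
- How fast does the optimal error decay?

We show that the degree sequence separates two cases. If a positive fraction of the members have bounded degree, the MAP detector is accurate, or exponentially accurate, exactly when the naive one is. If that fraction vanishes, the vote total can be estimated with error $o(\sqrt n)$, and the MAP detector can succeed where the naive one fails.

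Section II gives the model. Section III proves an upper and a lower bound for finite $n$, and deduces the asymptotic criteria, Theorems 3 and 4. Section IV treats examples, including sharpness. Section V concludes.

## II. System Model

Let $G=(V,E)$ be a simple graph on $n$ members. Member $i$ has neighborhood $\Gamma_i$ and degree $d_i$. The sentiments $X\in\{-1,1\}^n$ follow an Ising prior with connection strength $\beta>0$ and external influence $h$. The measurements $Y$ are the output of a binary symmetric channel with cross-over probability $p\in(0,1/2)$. Writing $\theta=1-2p=\tanh\lambda$, the joint law is

$$
\mathbb P(x,y)\propto\exp\Big(\beta\sum_{ij\in E}x_ix_j+h\sum_i x_i+\lambda\sum_i x_iy_i\Big).\tag{1}
$$

Each edge is counted once; counting it twice only rescales $\beta$. We write the exponent as $\sum_eJ_e\sigma_e$. Each *bond* $e$ has $(J_e,\sigma_e)$ equal to $(\beta,x_ix_j)$, $(h,x_i)$ or $(\lambda,x_iy_i)$.

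### A. Optimal Supermajority Sentiment Detection

Let $S\in(-1,1)$ be a threshold, possibly depending on $n$, such that $n(1+S)/2$ is not an integer. Put

$$
M=\sum_iX_i,\qquad \hat M=\mathbb E[M\mid Y],\qquad \Delta=M-nS.
$$

The supermajority sentiment is $\operatorname{sign}\Delta$. Reversing all signs if necessary, we assume $h\ge0$.

Let $P_*$ be the error probability of the MAP detector, which is the minimum over all detectors. Let $P_e$ be that of the naive detector $\operatorname{sign}(\sum_iY_i-\theta nS)$. Hoeffding's inequality gives, as in [2, Theorem 1],

$$
P_*\le P_e\le\mathbb P(|\Delta|\le u)+e^{-\theta^2u^2/(2n)}\qquad(u>0).\tag{2}
$$

### B. Effective Network Size

For $s>0$, define the *effective size*

$$
N(s)=\sum_{i\in V}e^{-sd_i}\le n .
$$

Let $f_D$ be the fraction of members of degree at most $D$. A sequence of graphs is *loosely knit* if $\liminf f_D>0$ for some $D$. It is *closely knit* if $f_D\to0$ for every $D$. Since

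$$
e^{-sD}f_D\le N(s)/n\le f_D+e^{-sD},
$$

these conditions mean $\liminf N(s)/n>0$ and $N(s)=o(n)$ respectively, whatever the value of $s$. Every sequence has a subsequence of one of the two kinds.

Our converse uses $N(2\beta)$. Our upper bound uses $N(a)$, where

$$
\gamma=\frac{\log\cosh(\beta/2)}{\beta},\qquad\kappa=\frac{\theta^2\gamma^2}{32},\qquad a=\frac\kappa8 .
$$

From $\log\cosh x\le\min(x^2/2,\;x\tanh x)$ we get $\kappa\le\beta\gamma/2$ and $\gamma\le\frac12\tanh\beta$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta,h,p$. They may change from line to line.

## III. Error Performance of Optimal Supermajority Sentiment Detection

Besides the Hoeffding and Chernoff bounds, we use three published inequalities.

- **Griffiths** [5, Ch. 3]. In an Ising model with nonnegative couplings and fields, every product of spins has nonnegative mean.
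- **FKG** [5, Ch. 3]. With nonnegative couplings and arbitrary fields, increasing functions are nonnegatively correlated. This applies to the law of $X$ given $Y$.
- **Finner** [6]. Let the $Z_j$ be independent, and let $f_i\ge0$ depend only on $(Z_j)_{j\in A_i}$. If $q_i\ge1$ and $\sum_{i:j\in A_i}1/q_i\le1$ for each $j$, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^{q_i})^{1/q_i}$.

Write $\Psi(Z)=\log\mathbb Ee^Z$. By Hölder's inequality, $\Psi$ is convex. Let $X'$ be a conditionally independent copy of $X$ given $Y$. A prime on a function of $(X,Y)$ means that it is evaluated at $(X',Y)$, which has the same law. Define the even convex function

$$
\Lambda(w)=\Psi\big(w^T(X-X')\big),\qquad w\in\mathbb R^n .
$$

We start with the upper bound, which needs four lemmas. The first says that members rarely oppose their neighbors.

**Lemma 1.**

(a) If $0\le b_e\le J_e$ for all bonds, then $\mathbb E\exp(-\sum_eb_e\sigma_e)\le\prod_e\operatorname{sech}b_e$.

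(b) Given sets $A_i\subseteq\Gamma_i$, let $I_i$ be the indicator of $X_i\sum_{j\in A_i}X_j\le\gamma|A_i|$. For all $\alpha_i\ge0$,

$$
\mathbb E\prod_i\Big(1+\alpha_i\big(I_i+e^{-\kappa|A_i|}\big)\Big)\le\exp\Big(2\sum_i\alpha_ie^{-\kappa|A_i|}\Big).
$$

*Proof.* In (a), the left side is the reciprocal of the mean of $\prod_e(\cosh b_e+\sigma_e\sinh b_e)$ under the couplings $J_e-b_e$. Expand the product and apply Griffiths' inequality.

For (b), fix $U\subseteq V$. Give the edge $ij$ the weight

$$
b_{ij}=\tfrac\beta2\big(\mathbf 1\{i\in U,\,j\in A_i\}+\mathbf 1\{j\in U,\,i\in A_j\}\big),
$$

and give the other bonds weight zero. Since $\cosh(\beta/2)=e^{\beta\gamma}$ and $\cosh\beta\ge\cosh^2(\beta/2)$, part (a) yields

$$
\mathbb E\exp\Big(-\frac\beta2\sum_{i\in U}X_i\sum_{j\in A_i}X_j\Big)\le\prod_{i\in U}e^{-\beta\gamma|A_i|}.
$$

By Markov's inequality,

$$
\mathbb E\prod_{i\in U}I_i\le\prod_{i\in U}e^{-\beta\gamma|A_i|/2}\le\prod_{i\in U}e^{-\kappa|A_i|}.
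$$

Expanding the product in (b), its mean is therefore at most $\prod_i(1+2\alpha_ie^{-\kappa|A_i|})$. ∎

The second lemma compares nonlinear statistics with linear ones. It is an exponential form of Newman's domination argument for FKG systems [7].

**Lemma 2.**

(a) If $0\le w\le\tilde w$ coordinatewise, then $\Lambda(w)\le\Lambda(\tilde w)$.

(b) Suppose that reversing $x_j$ changes $F(x,y)$ by at most $2\ell_j$, for all $x,y,j$. Then $\Psi(F-F')\le\Lambda(2\ell)$.

*Proof.* Fix $y$, let $\nu$ denote expectation given $Y=y$, and put $\Phi(f)=\log\nu(e^f)+\log\nu(e^{-f})$. Let $f,g$ be increasing, and let $f_s=f+sg$ for $s\ge0$. By FKG,

$$
\frac{d}{ds}\Phi(f_s)=\frac{\nu(ge^{f_s})}{\nu(e^{f_s})}-\frac{\nu(ge^{-f_s})}{\nu(e^{-f_s})}\ge\nu(g)-\nu(g)=0 .
$$

Hence $\Phi(f)\le\Phi(f+g)$. In particular, $\Phi(w^Tx)\le\Phi(\tilde w^Tx)$.

In (b), both functions $\ell^Tx\pm F$ are increasing. As $\Phi$ is even and convex,

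$$
\Phi(F)\le\tfrac12\Phi(\ell^Tx+F)+\tfrac12\Phi(\ell^Tx-F)\le\Phi(2\ell^Tx).
$$

Both claims follow on exponentiating and averaging over $y$. ∎

The third lemma is a Peierls-type bound on the set where $X$ and $X'$ differ.

**Lemma 3.** Let $H\subseteq V$, $d_j^H=|\Gamma_j\cap H|$ and $\mathcal D=\{j\in H:X_j\ne X_j'\}$. For $0<z<1$, put $\rho=1-(1-z)(1-\operatorname{sech}\beta)$. Then, for all $\tau_j\ge0$,

$$
\mathbb E\Big[(z\cosh\lambda)^{|\mathcal D|}\,z^{\sum_{j\in\mathcal D}\tau_j}\Big]\le\exp\Big(\sum_{j\in H}\rho^{\,\tau_j+d_j^H/2}\Big).
$$

*Proof.* For $U\subseteq H$, let $\partial U$ be the set of edges between $U$ and $H\setminus U$. Put

$$
Z=\beta\sum_{ij\in\partial U}X_iX_j+\lambda\sum_{i\in U}X_iY_i .
$$

If $\mathcal D=U$, then $Z+Z'=0$. By Cauchy–Schwarz and Lemma 1(a),

$$
\mathbb P(\mathcal D=U)\le\mathbb Ee^{-(Z+Z')/2}\le\mathbb Ee^{-Z}\le(\operatorname{sech}\lambda)^{|U|}(\operatorname{sech}\beta)^{|\partial U|}.
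$$

Now keep each edge inside $H$ independently with probability $1-\operatorname{sech}\beta$. Let $o_j$ be the number of kept edges at $j$. The probability that $U$ is a union of components of the kept graph is $(\operatorname{sech}\beta)^{|\partial U|}$. Summing over $U$, the expectation in the lemma is at most

$$
\mathbb E\prod_{\text{components }\mathcal C}\Big(1+\prod_{j\in\mathcal C}z^{1+\tau_j}\Big)\le\mathbb E\prod_{j\in H}\big(1+z^{\tau_j+o_j}\big).
$$

The inequality holds because the component of $j$ has more than $o_j$ vertices.

Any $A\subseteq H$ meets at least $\frac12\sum_{j\in A}d_j^H$ edges inside $H$. Hence $\mathbb Ez^{\sum_{j\in A}o_j}\le\prod_{j\in A}\rho^{d_j^H/2}$. Expanding the last product and using $z\le\rho$ completes the proof. ∎

The fourth lemma controls the members of large degree. Each is weighted by the number of its neighbors of small degree.

**Lemma 4.** Let $D\ge2$, $L=\{i:d_i\le D\}$ and $H=V\setminus L$. Put $k_j=|\Gamma_j\cap L|$ and $v_j=(1+k_j)\mathbf 1\{j\in H\}$. If $0\le s\le c/D^2$, then

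$$
\Lambda(sv)\le CsD^3e^{-aD}N(a).
$$

*Proof.* Let $H_1=\{j\in H:k_j\ge D/2\}$ and $\tau_j=k_j\mathbf 1\{j\in H_1\}$. With $\mathcal D$ as in Lemma 3, put $W=\sum_{j\in\mathcal D}\tau_j$. Every $j\in H$ satisfies

$$
1+k_j\le D(1+\tau_j),\qquad \tau_j+d_j^H/2\ge d_j/4 .
$$

Apply Lemma 3 with $z=e^{-\eta}=(1-\theta^2)^{1/4}$, so that $z\cosh\lambda=e^\eta$. We have $1-z\ge\theta^2/4$ and $1-\operatorname{sech}\beta\ge\frac12\tanh^2\beta\ge2\gamma^2$. Thus $\rho\le e^{-16\kappa}$, and

$$
\Psi\big(\eta(|\mathcal D|-W)\big)\le\sum_{j\in H}e^{-4\kappa d_j}\le e^{-aD}N(a).\tag{3}
$$

Next we bound $W$. For $j\in H_1$, let $A_j=\Gamma_j\cap L$, and let $\chi_j$ be the indicator of $X_j\sum_{i\in A_j}Y_i\le0$. Put $W_1=\sum_{j\in H_1}k_j\chi_j$. If $X_j\ne X_j'$, then $\chi_j+\chi_j'\ge1$. So $W\le W_1+W_1'$, and $\Psi(rW)\le\Psi(2rW_1)$ for $r\ge0$.

With $I_j$ as in Lemma 1(b), Hoeffding's inequality gives $\mathbb E[\chi_j\mid X]\le I_j+e^{-\kappa k_j}$. Each $Y_i$ enters at most $D$ of the $\chi_j$. Finner's inequality with all exponents $D$ gives

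$$
\mathbb E[e^{2rW_1}\mid X]\le\prod_{j\in H_1}\Big(1+(e^{2rDk_j}-1)(I_j+e^{-\kappa k_j})\Big),
$$

where we dropped the power $1/D$ because each factor is at least one. For $rD\le\kappa/4$, Lemma 1(b) now yields

$$
\Psi(rW)\le4rD\sum_{j\in H_1}k_je^{-\kappa k_j/2}\le4rD^2e^{-aD}N(a).\tag{4}
$$

The last step uses $\kappa k_j/2\ge2aD$ on $H_1$, and $\sum_jk_j\le D|L|\le De^{aD}N(a)$.

Finally,

$$
sv^T(X-X')\le2sD(|\mathcal D|+W)=\frac{2sD}\eta\cdot\eta(|\mathcal D|-W)+\frac12\cdot8sDW .
$$

If $c$ is small, then $2sD/\eta\le1/2$ and $8sD^2\le\kappa/4$. The claim follows from (3), (4), the convexity of $\Psi$, and $\Psi(0)=0$. ∎

We can now replace $n$ by $N(a)$ in a Bernstein-type version of (2).

**Theorem 1.** There are $t_0,c,C>0$, depending only on $\beta,h,p$, such that on every graph

$$
\mathbb E\,e^{t(M-\hat M)}\le e^{Ct^2N(a)}\qquad(|t|\le t_0).\tag{5}
$$

Consequently, for every $u>0$,

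$$
P_*\le\mathbb P(|\Delta|\le u)+2\exp\Big(-\frac{cu^2}{N(a)+u}\Big).\tag{6}
$$

*Proof.* We estimate each sentiment from its neighbors. A hub's measurement would be used too often in such estimates, so we use the hub's true sentiment instead. Lemma 2 converts the cost of this substitution into a fraction of the quantity being bounded.

Let $D_0\ge1$ be a constant, fixed in Step 3. Let $t>0$ be small, and put $D=\lceil(2/a)\log(1/t)\rceil$. Then $e^{-aD}\le t^2$, and $tD^5\to0$ as $t\to0$. Take $L,H,v$ from Lemma 4, and set

$$
w_i=t(d_i+1)^2\,\mathbf 1\{i\in L\},\qquad L_0=\{i\in L:d_i>D_0\}.
$$

*Step 1: local estimates.* Let $T_i=\sum_{j\in\Gamma_i}X_j$. The conditional mean of $X_i$ given the other sentiments is $\mu_i=\tanh(\beta T_i+h)$. For $i\in L_0$, put

$$
B_i=\{j\in\Gamma_i:d_j>d_i^3\},\qquad\tilde T_i=\sum_{j\in B_i}X_j+\frac1\theta\sum_{j\in\Gamma_i\setminus B_i}Y_j ,
$$

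and let $g_i=\operatorname{sign}(\tilde T_i)\,\mathbf 1\{|\tilde T_i|>\gamma d_i/2\}$. For $i\notin L_0$, let $g_i=0$. Define

$$
\tilde X_i=g_i+(1-g_i^2)\,Y_i/\theta .
$$

Since $g_i$ involves neither $X_i$ nor $Y_i$, we have $\tilde X_i-X_i=\xi_i+\zeta_i+r_i$, where

$$
\xi_i=\tilde X_i-\mathbb E[\tilde X_i\mid X],\qquad
\zeta_i=\mathbb E[g_i^2\mid X]\,(\mu_i-X_i),\qquad
r_i=\mathbb E[g_i-g_i^2\mu_i\mid X].
$$

Both $r_i$ and $\mathbb E[g_i^2\mid X]$ depend only on the sentiments in $\Gamma_i$.

Let $i\in L_0$. By Hoeffding's inequality, the event $|\tilde T_i-T_i|>\gamma d_i/4$ has probability at most $2e^{-\kappa d_i}$ given $X$. Outside this event, $g_i\ne0$ implies $g_iT_i>\gamma d_i/4$, and hence $|g_i-\mu_i|\le2e^{2h-\beta\gamma d_i/2}$. Thus, for every value of $X$,

$$
|r_i|\le C_1e^{-\kappa d_i},\qquad C_1=4+2e^{2h}.\tag{7}
$$

Take $A_i=\Gamma_i$ in Lemma 1(b). If $I_i=0$, then $|T_i|>\gamma d_i$, and $\tilde X_i=X_i$ outside the same event. Since $|\tilde X_i|\le1/\theta$, we obtain

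$$
\mathbb E[\xi_i^2\mid X]+(1-\mu_i^2)\le C\big(I_i+e^{-\kappa d_i}\big).\tag{8}
$$

For $i\in L\setminus L_0$ we have $r_i=\zeta_i=0$, and (8) holds with a constant depending on $D_0$.

*Step 2: the centered terms.* We claim that

$$
\Psi(\pm8w^T\xi)\le Ct^2N(a),\qquad\Psi(\pm8w^T\zeta)\le Ct^2N(a).\tag{9}
$$

We use the bound $\mathbb Ee^Z\le1+\mathbb EZ^2$, valid for centered $Z$ with $|Z|\le1$.

Put $q_i=d_i^3+1$. Given $X$, the measurement $Y_j$ enters at most $d_j+1$ of the $\xi_i$. By the definition of $B_i$, each of these has $q_i\ge d_j+1$. So Finner's inequality applies with exponents $q_i$. For small $t$ we have $|8q_iw_i\xi_i|\le16t(D+1)^5/\theta\le1$. Hence, by (8),

$$
\mathbb E[e^{\pm8w^T\xi}\mid X]\le\prod_{i\in L}\Big(1+Cq_i^2w_i^2\big(I_i+e^{-\kappa d_i}\big)\Big).\tag{10}
$$

By Lemma 1(b), the logarithm of the mean of this product is at most

$$
Ct^2\sum_i(d_i+1)^{10}e^{-\kappa d_i}\le Ct^2N(a).
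$$

The $\zeta_i$ are conditionally centered spins, as in [8]. We split them over independent sets, as in [9]. Order $V$ uniformly at random, and let $\mathcal I$ be the set of members that precede all their neighbors. This set is independent, and it contains $i$ with probability $1/(d_i+1)$. So $w^T\zeta$ is the average over $\mathcal I$ of

$$
Z_{\mathcal I}=\sum_{i\in\mathcal I}(d_i+1)w_i\zeta_i .
$$

Fix $\mathcal I$ and condition on the sentiments outside it. The $\zeta_i$ with $i\in\mathcal I$ are then independent and centered, with $|\zeta_i|\le2$ and variances at most $1-\mu_i^2$. By (8), $\mathbb Ee^{\pm8Z_{\mathcal I}}$ is at most the mean of the product in (10). The convexity of $\Psi$ completes the proof of (9).

*Step 3: the remaining term.* Regard $F=\sum_iw_i(\tilde X_i-r_i)$ as a function of $(x,y)$. With $y$ fixed, reversing $x_j$ affects $\tilde X_i$ only if $i\in L_0$ and $j\in B_i$. By (7), $F$ satisfies the hypothesis of Lemma 2(b) with

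$$
\ell_j=\sum_{i\in\Gamma_j\cap L_0}w_i\Big(\theta^{-1}\mathbf 1\{d_j>d_i^3\}+C_1e^{-\kappa d_i}\Big).
$$

If $i\in L_0$ and $d_j>d_i^3$, then $(d_i+1)^2\le4d_j/D_0$. Therefore

$$
\ell_j\le t\,d_j\Big(\frac{4d_j}{\theta D_0}+C_1\sup_{d>D_0}(d+1)^2e^{-\kappa d}\Big).
$$

Fix $D_0$, depending only on $\beta,h,p$, so that the right side is at most $t(d_j+1)^2/8$. Then $8\ell_j\le w_j$ on $L$. On $H$ we have $8\ell_j\le sv_j$, where $s=8(\theta^{-1}+C_1)\,t(D+1)^2$. By Lemma 2 and convexity,

$$
\Psi\big(2(F-F')\big)\le\Lambda(4\ell)\le\tfrac12\Lambda(w)+\tfrac12\Lambda(sv).\tag{11}
$$

For small $t$, Lemma 4 applies and gives

$$
\Lambda(sv)\le Ct^3D^5N(a)\le Ct^2N(a).\tag{12}
$$

*Step 4: closing the inequality.* Since $w^TX=F-w^T\xi-w^T\zeta$,

$$
w^T(X-X')=\tfrac12\cdot2(F-F')+\tfrac18\big(-8w^T\xi+8w^T\xi'-8w^T\zeta+8w^T\zeta'\big).
$$

This is a convex combination of five terms. By (9), (11) and (12),

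$$
\Lambda(w)\le\tfrac14\Lambda(w)+Ct^2N(a).
$$

As $\Lambda(w)$ is finite, it is at most $Ct^2N(a)$. Since $t\mathbf 1\le w+sv$, Lemma 2(a), convexity and (12) give $\Lambda(\pm t\mathbf 1/2)\le Ct^2N(a)$. Jensen's inequality in $X'$ replaces $M'$ by $\hat M$, and proves (5).

The detector $\operatorname{sign}(\hat M-nS)$ errs only if $|M-\hat M|\ge|\Delta|$. Chernoff's bound applied to (5) therefore gives (6). ∎

**Corollary 1.** Let $K=e^{-2(h+\lambda)}N(2\beta)$. On every graph,

$$
K\le\mathbb E(M-\hat M)^2\le CN(a).
$$

In particular, the minimum mean-square error of the vote total is $o(n)$ if and only if the sequence of graphs is closely knit.

*Proof.* The upper bound follows by expanding (5) at $t=0$. By FKG, $\operatorname{Var}(M\mid Y)\ge\sum_i\operatorname{Var}(X_i\mid Y)$. Conditioning further on the other sentiments gives

$$
\mathbb E\operatorname{Var}(X_i\mid Y)\ge\operatorname{sech}^2(\beta d_i+h+\lambda)\ge e^{-2(\beta d_i+h+\lambda)}.
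$$

Summing over $i$ gives the lower bound. ∎

By comparison, the naive estimate $\theta^{-1}\sum_iY_i$ has mean-square error $n(\theta^{-2}-1)$ on every graph.

We turn to a lower bound on the error of all detectors.

**Theorem 2.** On every graph, for $0<\epsilon\le1$ and $1\le u\le K/32$,

$$
P_*\ge\frac19\Big[\mathbb P(|\Delta|\le u)-2e^{-K/32}\Big]_+^{1+\epsilon}\exp\Big(-\frac{512\,u^2}{\epsilon K}\Big).
$$

*Proof.* We use the Edwards–Sokal coupling [10]. Mark each bond $e$ with probability $1-e^{-2J_e}$, independently of everything else. Call it *open* if it is marked and $\sigma_e=1$. Let $U$ be the set of members with no open bond, and put $k=|U|$. Let $\mathcal F$ be generated by $Y$, the set of open bonds, and the sentiments outside $U$.

In the joint weight of the spins and the open set, a bond that is not open contributes $e^{-J_e}$ whatever the value of $\sigma_e$. Hence, given $\mathcal F$, the sentiments in $U$ are independent fair signs.

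Let $k_0\le k$ count the members with no marked bond. Then $\mathbb Ek_0=K$, and each mark affects at most two members. Finner's inequality with all exponents $2$ gives

$$
\mathbb Ee^{-k_0}\le\exp\big(-(1-e^{-2})K/2\big).
$$

By Markov's inequality, $\mathbb P(k<K/4)\le e^{-K/32}$.

Let $\hat m$ be the MAP decision, which is $\mathcal F$-measurable. Let $\mathcal E$ be the event that $|\Delta|\le u$, that $k\ge K/4$, and that at least $k/4$ members of $U$ have $X_i=\hat m$. Given $\mathcal F$, the last condition fails with probability at most $e^{-k/8}$. So

$$
\mathbb P(\mathcal E)\ge\mathbb P(|\Delta|\le u)-2e^{-K/32}.
$$

When $k\ge K/4$, put $\delta=8u/k\le1$. Keeping $Y$ fixed, reverse each sentiment in $U$ that equals $\hat m$, independently with probability $\delta$. On $\mathcal E$, the number of reversals is binomial with mean at least $2u\ge2$. By Chernoff's bound, it exceeds $u/2$ with probability at least $1-e^{-9/16}>1/3$. Each reversal lowers $\hat m\Delta$ by $2$, so in that case $\hat m$ is wrong for the modified sentiments.

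Given $\mathcal F$, the modified sentiments have density $R=\prod_{i\in U}(1-\delta\hat mX_i)$ with respect to the original ones. Set $R=0$ when $k<K/4$. For $q=1+1/\epsilon$ and $k\ge K/4$,

$$
\mathbb E[R^q\mid\mathcal F]\le\cosh^k(q\delta)\le e^{128q^2u^2/K}.
$$

By Hölder's inequality,

$$
\tfrac13\mathbb P(\mathcal E)\le\mathbb E\big[R\,\mathbf 1\{\hat m\Delta<0\}\big]\le P_*^{1/(1+\epsilon)}e^{128qu^2/K}.
$$

Raising this to the power $1+\epsilon\le2$ gives the claim. ∎

This proof works unchanged for arbitrary nonnegative bond strengths, with $K=\sum_i\exp(-2\sum_{e\ni i}J_e)$.

The two finite bounds give the counterpart of [2, Theorem 3] for the optimal detector.

**Theorem 3.** Fix $\beta,h,p$, and take any sequence of graphs and thresholds.

(a) If $\mathbb P\big(|\Delta|\le B\sqrt{N(a)}\big)\to0$ for every $B>0$, then $P_*\to0$.

(b) If $N(2\beta)\to\infty$ and $\liminf\mathbb P\big(|\Delta|\le B\sqrt{N(2\beta)}\big)>0$ for some $B>0$, then $\liminf P_*>0$.

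(c) If the sequence is closely knit and $\limsup\frac1n\log\mathbb P(|\Delta|\le bn)\le-\alpha_b$ for some $b,\alpha_b>0$, then

$$
\limsup\frac1n\log P_*\le-\min\Big\{\alpha_b,\ \frac b2\log\frac1{4p(1-p)}\Big\}.
$$

*Proof.* For (a), Corollary 1 and Chebyshev's inequality give

$$
P_*\le\mathbb P\big(|\Delta|\le B\sqrt{N(a)}\big)+C/B^2 .
$$

Let $n\to\infty$, and then $B\to\infty$.

For (b), apply Theorem 2 with $\epsilon=1$ and $u=B\sqrt{N(2\beta)}$. Here $u^2/K$ is constant, and $1\le u\le K/32$ for large $n$.

For (c), the randomized detector $\operatorname{sign}\Delta'$ has error at least $P_*$. Take $H=V$ and $\tau=0$ in Lemma 3. This detector errs only if $|\Delta|\le bn$, $|\Delta'|\le bn$ or $|\mathcal D|\ge bn$. For fixed $z\in(\operatorname{sech}\lambda,1)$ we have $\sum_j\rho^{d_j/2}=o(n)$. Hence

$$
P_*\le2\,\mathbb P(|\Delta|\le bn)+(z\cosh\lambda)^{-bn}e^{o(n)}.
$$

Take exponential rates, let $z\to1$, and use $\operatorname{sech}^2\lambda=4p(1-p)$. ∎

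Since $N(a)\le n$, the hypothesis in (a) is implied by that of [2, Theorem 3(a)]. The exponent in [2, Theorem 3(c)] is $\min\{\alpha_b,\theta^2b^2/2\}$. Our second term is linear in $b$, and it is strictly larger than $\theta^2b^2/2$ for all $0<b\le1$.

For loosely knit networks, the two effective sizes have the same order, and the criteria become necessary and sufficient.

**Theorem 4.** Take a loosely knit sequence. With constants that may also depend on the sequence,

$$
P_*\le P_e\le C\big(P_*^{\,c}+e^{-cn}\big).\tag{13}
$$

Moreover:

(a) $P_*\to0$ if and only if $|\Delta|/\sqrt n\to\infty$ in probability.

(b) $P_*$ decays exponentially in $n$ if and only if $\mathbb P(|\Delta|\le bn)$ does so for some $b>0$.

(c) Suppose that $r_n\to\infty$, $r_n=o(n)$, and $\log\mathbb P(|\Delta|\le B\sqrt{nr_n})\sim-r_n$ for every $B>0$. Then $\log P_*\sim\log P_e\sim-r_n$.

*Proof.* We have $K\ge c_0n$ for some $c_0>0$, and $0<P_*\le1/2$. Choose

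$$
u^2=\frac K{1024}\min\{\log(1/P_*),\,K\}.
$$

Then $1\le u\le K/32$ for large $n$. Theorem 2 with $\epsilon=1$ gives

$$
\mathbb P(|\Delta|\le u)\le3P_*^{1/2}e^{256u^2/K}+2e^{-K/32}\le3P_*^{1/4}+2e^{-K/32}.\tag{14}
$$

Substituting (14) in (2) proves (13).

If $P_*\to0$, then $u/\sqrt n\to\infty$. If $P_*$ decays exponentially, then $u\ge bn$ for some $b>0$ and all large $n$. So (14) gives necessity in (a) and (b). Sufficiency follows from (2).

For (c), take $u=B\sqrt{nr_n}$. With $B=2/\theta$, (2) gives $\limsup r_n^{-1}\log P_e\le-1$. Theorem 2 gives

$$
\liminf r_n^{-1}\log P_*\ge-(1+\epsilon)-\frac{512B^2}{\epsilon c_0}.
$$

Let $B\to0$, and then $\epsilon\to0$. ∎

## IV. Network Examples

We first return to the networks of [2]. We then give a network on which the two detectors behave differently, and examine which exponents in our bounds are sharp.

### A. Empty, Chain, Ring, Star, Wheel, Lattice and Complete graphs

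A sequence with bounded average degree is loosely knit. This covers the first six families, including their center vertices.

For the Complete graph, [2] uses the Curie–Weiss couplings $\beta/n$. By the remark after Theorem 2, that theorem holds with $K\ge e^{-2(\beta+h+\lambda)}n$. The proof of Theorem 4 uses only (2), Theorem 2 and $K\ge c_0n$. We conclude:

**Proposition 1.** In these seven families, for all $\beta,h,p,S$, the MAP error tends to zero, decays exponentially, or stays bounded away from zero exactly when the naive error does.

Thus the phase transitions studied in [1], [2] belong to the detection problem itself. Knowledge of the graph and its parameters cannot remove them.

### B. Two communities

Let $h=S=0$. A *community* is a complete bipartite graph with $d\ge2$ leaders and $f$ followers. After the followers are summed out, a configuration of leaders with sum $\sigma$ has weight proportional to $\cosh^f(\beta\sigma)$. Since $\cosh(\beta d)\ge\cosh(\beta(d-2))\cosh(2\beta)$, the leaders are unanimous except with probability at most $2^d\operatorname{sech}^f(2\beta)$. Given unanimous leaders, the followers are i.i.d. with mean $\pm\tanh(\beta d)$ and variance $\operatorname{sech}^2(\beta d)$.

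Take two disjoint communities with $d$ leaders each, and with $f$ and $f+l$ followers. Let $l$ be odd, $l/\sqrt n\to1$, $d\to\infty$ and $d=o(n)$. With probability tending to $1/2$, the communities are opposed and $|\Delta|/\sqrt n$ is close to $1$. With probability tending to $1/2$, they agree and $|\Delta|/n$ is close to $1$.

By [2, Theorem 2], $P_e$ has the same limit as $\mathbb E\,Q(D_p|\Delta|/\sqrt n)$, where $Q$ is the standard normal tail and $D_p=\theta/\sqrt{1-\theta^2}$. On the other hand, $N(a)=o(n)$, so Theorem 3(a) applies. We conclude:

**Proposition 2.** In this network, for every $\beta>0$ and however slowly $d$ grows,

$$
P_e\to\tfrac12Q(D_p)>0,\qquad P_*\to0 .
$$

So the $\sqrt n$ criterion does not extend to the MAP detector on all graphs.

### C. Disjoint cliques and sharpness

Let $h=0$. First take disjoint cliques of size $d+1$, and reveal the sentiments of each clique up to a common sign. Given $Y$, these signs are independent, each with variance at least $\operatorname{sech}^2(\lambda(d+1))$. By Griffiths' inequality, the total of a clique has second moment at least $d+1$. Hence

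$$
\mathbb E(M-\hat M)^2\ge ne^{-2\lambda(d+1)},\qquad N(s)=ne^{-sd}.\tag{15}
$$

Next take one community, with $d$ fixed and $f\to\infty$. Except with exponentially small probability, its leaders are unanimous with sign $\operatorname{sign}\sum_iY_i$. Multiplying this sign by $d+f\tanh(\beta d)$ gives an estimate of $M$, and shows that

$$
\mathbb E(M-\hat M)^2\le4fe^{-2\beta d}+o(1),\qquad N(s)\ge fe^{-sd}.\tag{16}
$$

Finally, let $S=0$, let $n$ be odd, and let $0<b<b'<1/3$. Take three disjoint cliques of sizes $k$, $(n-k)/2$ and $(n-k)/2$, with $k$ odd and $k/n\to b'$. If all three are unanimous, then $|\Delta|\ge k$. So $|\Delta|\le bn$ requires a minority of linear size in some clique. This has probability $e^{-\Omega(n^2)}$, so every $\alpha_b$ is admissible in Theorem 3(c).

With probability tending to $1/2$, all three cliques are unanimous and the two large ones are opposed. Given this event, the majority sentiment is a fair sign observed through $k$ independent uses of the channel. Hence

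$$
P_*\ge\big(\tfrac12-o(1)\big)\binom{k}{(k+1)/2}p^{(k+1)/2}(1-p)^{(k-1)/2}=\big(4p(1-p)\big)^{b'n/2}e^{o(n)}.\tag{17}
$$

Letting $d\to\infty$ in (15) and (16), and $b'\downarrow b$ in (17), we conclude:

**Proposition 3.** Let $h=0$.

(a) The bound $\mathbb E(M-\hat M)^2\ge cN(s)$ holds on all graphs, for some $c>0$, if and only if $s\ge2\beta$.

(b) The bound $\mathbb E(M-\hat M)^2\le CN(s)$ holds on all graphs if $s\le a$. It fails for every $C$ if $s>2\lambda$.

(c) For $0<b<1/3$, the constant $\frac b2\log\frac1{4p(1-p)}$ in Theorem 3(c) cannot be increased.

In particular, when $\lambda<\beta$, no single effective size $N(s)$ can serve on both sides of Corollary 1.

## V. Conclusion

We bounded the optimal error of supermajority sentiment detection on every graph, in terms of the prior law of the margin and the degree sequence. In loosely knit networks, the conditions of Tong and Negi are necessary as well as sufficient for accurate detection by any method. In closely knit networks, the graph improves the resolution to $o(\sqrt n)$.

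Two questions remain open. For closely knit networks, Theorem 3 does not decide margins between $\sqrt{N(2\beta)}$ and $\sqrt{N(a)}$, and we have not optimized $a$. Also, Theorem 1 uses the posterior mean, and we have not addressed the cost of computing it.

## References

[1] T. Tong and R. Negi, "Asymptotic performance analysis of majority sentiment detection in online social networks," arXiv:1611.04654, 2016.

[2] T. Tong and R. Negi, "Supermajority sentiment detection with external influence in large social networks," arXiv:1710.02882, 2017.

[3] A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim, "Tight error bounds for structured prediction," arXiv:1409.5834, 2014.

[4] D. J. Foster, D. Reichman and K. Sridharan, "Inference in sparse graphs with pairwise measurements and side information," arXiv:1703.02728, 2017.

[5] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

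[6] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 20:1893–1901, 1992.

[7] C. M. Newman, "A general central limit theorem for FKG systems," *Comm. Math. Phys.*, 91:75–80, 1983.

[8] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, 138:305–321, 2007.

[9] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures Algorithms*, 24:234–248, 2004.

[10] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, 38:2009–2012, 1988.
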